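# Galerkin Neural Networks: Spectral Convergence at Any Fixed Width without Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin neural network method of Ainsworth and Dong enlarges a trial space, at each step, by a network trained to maximize the weak residual. Its convergence theorem assumes exact maximizers and widths above unknown thresholds. We remove both assumptions for tanh and the other standard analytic activations. The width may be any fixed number, and the training need only keep the hidden parameters bounded and do no worse than its random starting point. With probability at least $1-e^{-cj}$, the error after $j$ steps in dimension $d$ is then at most that of the best polynomial of degree $m\asymp j^{1/d}$, plus a term of order $e^{-m}$. This gives the optimal order $j^{-(r-s)/d}$ in $H^s$ for solutions in $H^r$, for every $r>s$, and the order $\exp(-cj^{1/d})$ for analytic solutions. For widths growing geometrically with any ratio, we obtain the optimal order in the total number of neurons and a two-sided error estimate.

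## 1. Introduction

Neural network solvers for partial differential equations usually come with an approximation theorem, but without a guarantee that training will find a good approximation. Ainsworth and Dong [1] proposed to replace one large training problem by a sequence of small ones. At step $i$, a shallow network of width $n_i$ is trained to maximize the weak residual and is appended to a Galerkin basis. Their main result is the energy norm estimate

$$\|u-u_j\|\le\|u-u_0\|\prod_{i=1}^j\min\Big\{1,\frac{2\tau_i}{1-\tau_i}\Big\}.\tag{1.1}$$

It requires each residual to be maximized exactly, and $n_i$ to exceed an unspecified threshold that depends on $\tau_i$ and on the unknown error. It therefore gives no rate in terms of the number of neurons. For fixed width, it is argued in [1, Section 2.3.1] that convergence eventually stagnates.

At width one the method is the orthogonal greedy algorithm, whose classical rate is $j^{-1/2}$ [4, 9]. The strongest later results bound its error by the entropy of the convex hull of the dictionary [15, 16, 20]. For $\mathrm{ReLU}^k$ networks they give the order $j^{-1/2-(2(k-s)+1)/(2d)}$ in $H^s$ [19], a bound that does not improve for smoother solutions. For analytic activations with bounded parameters, that convex hull contains only analytic functions. These results also need a controlled fraction of the global maximum at every step. The randomized version in [21] secures this, for $s=0$, with about $j^{(d+2k+1)/2}$ candidates per step. Separately, analytic activations are known to attain all Sobolev orders when the hidden parameters are prescribed [14, 18] or, up to a logarithm, sampled and frozen [12]. Those theorems do not apply once training moves the parameters and only one function per network is kept.

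Here we show that, at any fixed width, the method of [1] satisfies

$$\|u-u_j\|\le\min_{\deg p\le m}\|u-p\|+e^{-m}\|u\|,\qquad m=\lfloor cj^{1/d}\rfloor,\tag{1.2}$$

for every solution $u$. The estimate holds surely for exact maximizers. It holds with probability at least $1-e^{-cj}$ for any bounded training procedure that does as well as one random neuron. To our knowledge, this is the first proof that a greedy neural network solver attains the optimal order for all Sobolev regularities at once, and it involves no global optimization. For width one and exact maximizers, (1.2) could also be deduced by inserting our Propositions 2.2 and 2.4 into [15, Corollary 4.2]. General training and wider networks need further arguments.

Section 2.1 describes the algorithm, and Sections 2.2 and 2.3 prepare the proof of (1.2), which is given in Section 2.4. Sections 2.5 and 2.6 treat growing widths and growing weights. Section 3 applies the results to the model problems of [1] and to nonsymmetric and nonlinear equations.

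## 2. Basic Framework & Convergence

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. A neuron is a function $g_\theta(x)=\sigma(x\cdot W+b)$ with hidden parameters $\theta=(W,b)$. Fix two cubes $\Theta_0=[-R_0,R_0]^{d+1}\subset\Theta=[-R,R]^{d+1}$ with $R_0>0$. For $1\le A\le\infty$, set

$$V_{n,A}:=\Big\{\sum_{k=1}^n c_kg_{\theta_k}:\ \theta_k\in\Theta,\ \sum_k|c_k|\le A\Big\}.$$

We assume that $\sigma$ is real analytic on $\mathbb R$ and that, for some $\lambda\ge0$, its Maclaurin coefficients $\hat\sigma_k$ satisfy

$$C^{-k}k^{-\lambda k}\le|\hat\sigma_k|+|\hat\sigma_{k+1}|\le C^kk^{-\lambda k}\quad\text{for all large }k.\tag{2.1}$$

This holds with $\lambda=0$ for tanh, the logistic function, arctan, softplus and SiLU. It holds with $\lambda=1/2$ for erf, the Gaussian and GELU, and with $\lambda=1$ for the sine.

Put $\omega(t)=t$ if $\lambda=0$, and $\omega(t)=t\log(e+t)$ if $\lambda>0$. In both cases

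$$\omega(t)\ge t,\qquad y\,\omega(t)\le\omega(yt)\le y^2\omega(t)\qquad(t>0,\ y\ge1).\tag{2.2}$$

### 2.1. Galerkin Subspace Augmentation

Let $X=H^s(\Omega)$ with $s\ge0$. Let $a$ be a symmetric bilinear form whose energy norm $\|v\|:=a(v,v)^{1/2}$ satisfies

$$C^{-1}\|v\|_{L^2(\Omega)}\le\|v\|\le C\|v\|_{H^s(\Omega)}.\tag{2.3}$$

Let $u\in X$ solve $a(u,v)=L(v)$ for all $v\in X$, and define the residual by $\langle r(w),v\rangle=L(v)-a(w,v)$. We write $B$ for the closed unit ball and $\|\cdot\|_*$ for the dual norm. Norms and functionals are complexified when necessary.

Let $\Pi_t$ be the space of polynomials in $x$ of total degree at most $t$, and set

$$E_t(v):=\min_{p\in\Pi_t}\|v-p\|,\qquad\mathcal E_m(u):=E_m(u)+e^{-m}\|u\|.$$

**Algorithm 1** (from [1], with random initialization). Set $u_0=0$ and $S_0=\{0\}$. For $i=1,2,\dots$:

1. Draw initial parameters $\theta_{i,1},\dots,\theta_{i,n_i}\in\Theta$.
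2. Train a network $\varphi_i\in V_{n_i,A_i}\cap B$, and set $\eta_i=\langle r(u_{i-1}),\varphi_i\rangle$.
3. Let $u_i$ be the Galerkin approximation from $S_i=\operatorname{span}\{\varphi_1,\dots,\varphi_i\}$.

The stopping test of [1] is $\eta_i\le\mathtt{tol}$. We regard the iterates as defined for all $i$. Given the earlier steps, the draws in step $i$ are assumed independent, each with a density that is at least $\rho_0>0$ on $\Theta_0$.

We use one of two conditions on the training:

- **(T1)** For a fixed $\gamma>0$, we have $\eta_i\ge\gamma\,|\langle r(u_{i-1}),g_{\theta_{i,1}}\rangle|$.
- **(T2)** We have $\eta_i\ge\langle r(u_{i-1}),v\rangle$ for all $v=\sum_kc_kg_{\theta_{i,k}}\in B$ with $\sum_k|c_k|\le A_i$.

Condition (T2) says that training does no worse than optimizing the linear parameters at the initial point. It implies (T1), because neurons are uniformly bounded.

**Remark 2.1.** The training routine of [1] starts with a least squares solve for the linear parameters, and then alternates Adam steps with further solves. If the best epoch is returned, (T2) holds with $A_i=\infty$. With its default settings, Adam moves each parameter by at most a fixed multiple of the learning rate. Bounded learning rates and a bounded number of epochs therefore keep the hidden parameters in a fixed cube.

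The exact maximizers analyzed in [1], for any fixed bound on the parameters, satisfy (T1) for every value of $\theta_{i,1}$ in a suitable cube $\Theta_0$.

Write $e_i=u-u_i$ and $\Delta_i=\operatorname{dist}(\varphi_i,S_{i-1})$. Let $\ell_i=r(u_{i-1})/\|r(u_{i-1})\|_*$, with $\ell_i=0$ if the residual vanishes. Since $\|r(u_{i-1})\|_*=\|e_{i-1}\|$ and $\ell_i$ vanishes on $S_{i-1}$,

$$\ell_i(u)=\|e_{i-1}\|,\qquad\eta_i=\ell_i(\varphi_i)\|e_{i-1}\|,\qquad\ell_i(\varphi_i)\le\Delta_i.\tag{2.4}$$

Unless stated otherwise, constants depend only on $\Omega,s,a,\sigma,R_0,R$ and $\rho_0$.

### 2.2. Comparison of Networks and Polynomials

We first record that neurons are exponentially close to polynomials.

**Proposition 2.2.** *There are a bounded open set $\Theta^*\subset\mathbb C^{d+1}$ containing $\Theta$, a constant $K_1\ge1$, and real polynomials $\tilde\sigma_t$ of degree at most $K_1t$, such that*

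$$\|g_\theta-\tilde\sigma_t(x\cdot W+b)\|\le e^{-\omega(t)}\qquad(\theta\in\Theta^*,\ t\ge1).$$

*In particular, $E_{K_1t}(v)\le Ae^{-\omega(t)}$ for $v\in V_{n,A}$. If $\|\ell\|_*\le1$, then $\theta\mapsto\ell(g_\theta)$ is holomorphic on $\Theta^*$ and bounded there by a constant $G$.*

*Proof.* For $x\in\overline\Omega$ and $\theta\in\Theta$, the numbers $x\cdot W+b$ lie in a compact interval $I$. If $\lambda=0$, Bernstein's theorem shows that the Chebyshev partial sums of $\sigma$ of degree $M$ have error at most $Ce^{-c\omega(M)}$ on a complex neighborhood of $I$. If $\lambda>0$, the Maclaurin partial sums have this property by (2.1).

By Cauchy's estimates, the same bound holds for derivatives of order up to $\lceil s\rceil$ on a smaller neighborhood. Choose $\Theta^*$ so that $x\cdot W+b$ stays in it. Now take $M=\lfloor K_1t\rfloor$ with $K_1$ large, and use (2.2) and (2.3). The function $\ell(g_\theta)$ is holomorphic because it is a uniform limit of polynomials in $\theta$. ∎

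When $A=\infty$, a network of unit norm may have arbitrarily large coefficients that nearly cancel. Can this destroy the estimate? At fixed width it cannot. The proof adapts the finite generation argument used for Bernstein inequalities in analytic families [11].

**Proposition 2.3.** *For each $n$ there is $\Gamma_n\ge1$ such that $E_{K_1t}(v)\le\Gamma_ne^{-\omega(t)}\|v\|$ for all $v\in V_{n,\infty}$ and $t\ge1$.*

*Proof.* We use two facts from [13, Chapter II]. The first is that the ring of holomorphic germs at a point is Noetherian. The second is Cartan's division theorem. Given holomorphic $f_1,\dots,f_N$ on an open set $U\ni z_0$, it provides a neighborhood $U'$ of $z_0$ and a constant $C$ with the following property. Every bounded holomorphic $f$ on $U$ whose germ at $z_0$ lies in the ideal generated by the $f_l$ can be written on $U'$ as $\sum_lh_lf_l$, with $|h_l|\le C\sup_U|f|$.

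Let $U=(\Theta^*)^n\times\{c\in\mathbb C^n:\sum_k|c_k|<2\}$. For $z=(\theta_1,\dots,\theta_n,c)\in U$, put $v_z=\sum_kc_kg_{\theta_k}$. Fix $z_0\in U$. The ideal generated by the germs at $z_0$ of all the functions $z\mapsto\ell(v_z)$ with $\|\ell\|_*\le1$ is generated by finitely many of them. Each of these generators is bounded at $z$ by $\|v_z\|$. Cartan's theorem therefore gives

$$|\ell(v_z)|\le C\|v_z\|\sup_{\theta\in\Theta^*}|\ell(g_\theta)|\tag{2.5}$$

near $z_0$, with the neighborhood and the constant independent of $\ell$.

Finitely many such neighborhoods cover the compact set $\Theta^n\times\{c\in\mathbb R^n:\sum_k|c_k|\le1\}$. By homogeneity in $c$, (2.5) then holds on all of $V_{n,\infty}$ with a constant $\Gamma_n$. Finally, choose $\ell$ of norm at most one that vanishes on $\Pi_{K_1t}$ and satisfies $\ell(v)=E_{K_1t}(v)$. By Proposition 2.2, the supremum in (2.5) is at most $e^{-\omega(t)}$. ∎

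Conversely, a functional that is small on neurons is small on polynomials. Recovering monomials from derivatives in the hidden parameters goes back at least to [18], and a quantitative version under a condition similar to (2.1) appears in [14]. Write

$$H(\ell):=\sup_{\theta\in\Theta_0}|\ell(g_\theta)|.$$

**Proposition 2.4.** *There are $K_2\ge1$ and $m_0\ge2$ such that, for integers $m\ge m_0$, $p\in\Pi_m\cap B$ and $\|\ell\|_*\le1$,*

$$|\ell(p)|\le e^{K_2\omega(m)}H(\ell)+\tfrac14e^{-m}.$$

*Proof.* For any fixed cube $I$, expansion in Legendre polynomials shows that the monomial coefficients of a polynomial $Q$ of degree at most $M$, with $M\ge1$, have absolute sum at most $C_I^M\|Q\|_{L^2(I)}$. Let $C_0\ge1$ be this constant for $I=[0,1]^{d+1}$.

The function $F(\theta)=\ell(g_\theta)$ is bounded by $G$ on a polydisc of fixed radius $\rho$ about the origin. Put $\epsilon=\min\{1,R_0,\rho/(eC_0)\}$. By Cauchy's estimates, the Taylor polynomial $T$ of $F$ of degree $M$ differs from $F$ by at most $G(\epsilon/\rho)^M$ on $[0,\epsilon]^{d+1}$. Applying the coefficient bound to $T(\epsilon\,\cdot)$, we find that each Taylor coefficient of $F$ of degree $k\le M$ has modulus at most

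$$\epsilon^{-k}\big(C_0^MH(\ell)+Ge^{-M}\big).$$

For large $m$, (2.1) provides $k\in\{m,m+1\}$ with $|\hat\sigma_k|\ge e^{-C\omega(m)}$. For $|\alpha|\le m$, the coefficient of $W^\alpha b^{k-|\alpha|}$ in $F$ is

$$\hat\sigma_k\,\frac{k!}{\alpha!\,(k-|\alpha|)!}\,\ell(x^\alpha).$$

This bounds $|\ell(x^\alpha)|$. The monomial coefficients of $p$ have absolute sum at most $C^m$, by (2.3) and the coefficient bound on a cube inside $\Omega$. Hence, for every $M\ge m+1$,

$$|\ell(p)|\le e^{C'\omega(m)}\big(C_0^MH(\ell)+e^{-M}\big),$$

with $C'$ independent of $m$ and $M$. Take $M=\lceil(C'+3)\omega(m)\rceil$ and note that $e^{-3\omega(m)}\le\frac14e^{-m}$. ∎

### 2.3. Random Initialization

How much of the supremum $H(\ell)$ is seen by random neurons? Polynomial inequalities were used to answer a similar question for reduced basis methods in [7]. Here we can afford an exponential loss, and a single draw suffices. The counting argument in part (b) is the one used in scenario optimization [6].

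**Proposition 2.5.** *Let $0<\kappa\le1$. There are $q=q(\kappa)\in(0,1)$ and $C_\kappa$ such that, for $t\ge1$ and draws $\theta_1,\dots,\theta_n$ as in Algorithm 1, the inequality*

$$H(\ell)\le e^{\kappa\omega(t)}\max_{k\le n}|\ell(g_{\theta_k})|+e^{-\omega(t)}\tag{2.6}$$

*holds*

*(a) with probability at least $q$, for $n=1$ and any given $\ell$ with $\|\ell\|_*\le1$;*

*(b) with probability at least $1-e^{-qn/2}$, for $n\ge C_\kappa t^d$ and all $\ell$ with $\|\ell\|_*\le1$ simultaneously.*

*Proof.* Put $Q_\ell(\theta)=\ell(\tilde\sigma_{4t}(x\cdot W+b))$. This is a polynomial in $\theta$ of degree at most $M=\lfloor4K_1t\rfloor$, and $|Q_\ell(\theta)-\ell(g_\theta)|\le e^{-4\omega(t)}$ on $\Theta$. It depends linearly on the restriction of $\ell$ to $\Pi_M$. Thus all the $Q_\ell$ lie in a space $\mathcal Q$ of polynomials of degree at most $M$ with dimension $D\le Ct^d$.

Let $\Lambda=e^{\kappa\omega(t)}$. Since $(1+\Lambda)e^{-4\omega(t)}\le e^{-\omega(t)}$, inequality (2.6) follows once $Q=Q_\ell$ satisfies

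$$\sup_{\Theta_0}|Q|\le\Lambda\max_{k\le n}|Q(\theta_k)|.\tag{2.7}$$

The Remez inequality of Brudnyi and Ganzburg [5] states that, if $E\subset\Theta_0$ has relative measure at least $1-\zeta^{d+1}$, then

$$\sup_{\Theta_0}|Q|\le\cosh\Big(M\operatorname{arcosh}\frac{1+\zeta}{1-\zeta}\Big)\sup_E|Q|.$$

Choose $\zeta\in(0,1)$ so that the arcosh is at most $\kappa/(4K_1)$. The factor on the right is then strictly less than $\Lambda$. Consequently, the set where $\Lambda|Q|\ge\sup_{\Theta_0}|Q|$ has relative measure at least $\zeta^{d+1}$ in $\Theta_0$. Each draw lands in this set with probability at least $q:=\rho_0|\Theta_0|\zeta^{d+1}$. This proves (a).

For (b), note that any $D$ of the draws are almost surely unisolvent for $\mathcal Q$, because the interpolation determinant is a nonzero polynomial in the points. The set $\{Q\in\mathcal Q:\max_k|Q(\theta_k)|\le1\}$ is then a bounded polytope. If (2.7) fails for some $Q\in\mathcal Q$, convexity gives a vertex with $\sup_{\Theta_0}|Q|>\Lambda$.

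A vertex is determined by $D$ of the draws and the values $\pm1$ there. Fix these indices and signs, and condition on these draws. If the resulting $Q$ has $\sup_{\Theta_0}|Q|>\Lambda$, each remaining draw has $|Q(\theta_k)|>1$ with probability at least $q$. The probability of failure is therefore at most

$$2^D\binom nD(1-q)^{n-D}\le(2en/D)^De^{-q(n-D)}.$$

This is at most $e^{-qn/2}$ when $n/D$ exceeds a constant depending on $q$. ∎

**Corollary 2.6.** *There is $K_3$ with the following property. If $m\ge m_0$, $\|\ell\|_*\le1$ and $\ell(u)>\mathcal E_m(u)$, then a single draw $\theta$ satisfies $|\ell(g_\theta)|\ge e^{-K_3\omega(m)}$ with probability at least $q(1)$.*

*Proof.* Normalize $\|u\|=1$, and let $p$ be the projection of $u$ onto $\Pi_m$. Then $p\in B$ and $\ell(p)\ge\ell(u)-E_m(u)>e^{-m}$. With $t=(K_2+2)m$, Proposition 2.4 and (2.2) give

$$H(\ell)\ge\tfrac34e^{-(K_2+1)\omega(m)}\ge2e^{-\omega(t)}.$$

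By Proposition 2.5(a), we have $|\ell(g_\theta)|\ge e^{-2\omega(t)}$ with probability at least $q(1)$. By (2.2), we may take $K_3=2(K_2+2)^2$. ∎

### 2.4. Convergence of the Galerkin Approximations

As long as the error exceeds $\mathcal E_m(u)$, Corollary 2.6 gives each new basis function a fixed chance of lying a definite distance from $S_{i-1}$. The determinant argument of DeVore, Petrova and Wojtaszczyk [8] limits how often this can happen.

**Proposition 2.7.** *If $\varphi_1,\dots,\varphi_j\in B$ lie within distance $\delta$ of a space of dimension $D\ge1$, then fewer than $2D$ indices $i\le j$ satisfy $\Delta_i^2>2\delta$.*

*Proof.* Otherwise, keep $2D$ such functions. Discarding the others can only increase the distance of each from the span of its predecessors, so their Gram determinant exceeds $(2\delta)^{2D}$.

Let $s_1\ge\dots\ge s_{2D}$ be the singular values of the map that sends the standard basis of $\mathbb R^{2D}$ to these functions. Then $\sum_{l\le D}s_l^2\le2D$. Comparison with a map of rank at most $D$ gives $\sum_{l>D}s_l^2\le2D\delta^2$. By the arithmetic-geometric mean inequality, the determinant $\prod_ls_l^2$ is at most $2^D(2\delta^2)^D=(2\delta)^{2D}$, a contradiction. ∎

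We can now prove the main result.

**Theorem 2.8.** *Assume (T1), and assume that either*

*(a) the widths $n_i$ are bounded, with $A_i=\infty$ allowed; or*

*(b) the widths are arbitrary, and the $A_i$ are finite with $\log A_i=o(i^{1/d})$.*

*Then there are $c>0$ and $j_0$ such that, for every $u\in X$ and $j\ge j_0$,*

$$\|u-u_j\|\le E_m(u)+e^{-m}\|u\|,\qquad m=\lfloor cj^{1/d}\rfloor,\tag{2.8}$$

*with probability at least $1-e^{-cj}$. The widths, the bounds $A_i$ and $\gamma$ affect only $j_0$. If (T1) holds for every value of $\theta_{i,1}\in\Theta_0$, as it does for exact maximizers, then (2.8) holds surely.*

*Proof.* Let $q=q(1)$ and $t=(2K_3+4)m$. Choose $K_4$ so that $2\dim\Pi_{K_1t}\le K_4m^d$ for all $m\ge1$, and put

$$c=\min\big\{q/8,\ (q/(2K_4))^{1/d}\big\}.$$

Under either (a) or (b), we can choose $j_0$ so that, for $j\ge j_0$,

$$m\ge m_0,\qquad\gamma\ge e^{-\omega(m)},\qquad\max_{i\le j}\min\{A_i,\Gamma_{n_i}\}\le e^{\omega(m)}.$$

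By Propositions 2.2 and 2.3, the functions $\varphi_1,\dots,\varphi_j$ then lie within $\delta:=e^{-(2K_3+3)\omega(m)}$ of $\Pi_{K_1t}$.

Set $Y_i=1$ if

$$\ell_i(u)\le\mathcal E_m(u)\quad\text{or}\quad|\ell_i(g_{\theta_{i,1}})|\ge e^{-K_3\omega(m)},$$

and $Y_i=0$ otherwise. The functional $\ell_i$ is determined before $\theta_{i,1}$ is drawn. By Corollary 2.6, the conditional probability that $Y_i=1$, given the earlier steps, is at least $q$. The conditional mean of $e^{-Y_i}$ is thus at most $1-q(1-e^{-1})\le e^{-5q/8}$. Markov's inequality gives

$$\Pr\Big(\sum_{i\le j}Y_i\le qj/2\Big)\le e^{-qj/8}.\tag{2.9}$$

Suppose that $\ell_i(u)>\mathcal E_m(u)$ for all $i\le j$. Whenever $Y_i=1$, (2.4) and (T1) give

$$\Delta_i\ge\ell_i(\varphi_i)\ge\gamma|\ell_i(g_{\theta_{i,1}})|\ge e^{-(K_3+1)\omega(m)},$$

so that $\Delta_i^2>2\delta$. Proposition 2.7 then yields $\sum_{i\le j}Y_i<K_4m^d\le qj/2$.

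Outside the event in (2.9), there is therefore an $i\le j$ with $\ell_i(u)\le\mathcal E_m(u)$. Since $\|e_j\|\le\|e_{i-1}\|=\ell_i(u)$, this proves (2.8). For the last assertion, Corollary 2.6 allows us to choose every $\theta_{i,1}\in\Theta_0$ so that $Y_i=1$. ∎

**Corollary 2.9.** *Under the assumptions of Theorem 2.8, $u_j\to u$ almost surely. On the event (2.8), and hence almost surely for all large $j$,*

$$\|u-u_j\|\le C_r\,j^{-(r-s)/d}\|u\|_{H^r(\Omega)}\qquad\text{if }u\in H^r(\Omega),\ r>s,$$

*and $\|u-u_j\|\le C_ue^{-c_uj^{1/d}}$ if $u$ is real analytic near $\overline\Omega$.*

*Proof.* The almost sure statements follow from the Borel–Cantelli lemma and the density of polynomials in $X$.

The bound $E_m(u)\le C_rm^{s-r}\|u\|_{H^r}$ is classical. To obtain it, extend $u$ with compact support inside a cube, rescale the cube to $[-1,1]^d$, substitute $x_l=\cos y_l$, and truncate the cosine series.

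A function analytic near a compact subset of $\mathbb R^d$ is approximated uniformly on that set by polynomials at a geometric rate [3]. Apply this on a finite union of cubes covering $\overline\Omega$. Markov's inequality for polynomials gives a geometric rate for the derivatives as well. ∎

**Remark 2.10** (Sharpness). Suppose that $\|\cdot\|$ is equivalent to the $H^s$ norm, and let $N=n_1+\dots+n_j$. Optimizing only the linear parameters satisfies (T2), and places $u_j$ in a space of dimension at most $N$ that is independent of $u$.

The singular values of the embedding $H^r\subset H^s$ have order $k^{-(r-s)/d}$ [10]. There are therefore $2N$ functions, orthonormal for $a$, with $H^r$ norms at most $CN^{(r-s)/d}$. Their squared distances from any $N$-dimensional space sum to at least $N$. One of them, taken as $u$, has mean squared error at least $1/2$. Hence the Sobolev order in Corollary 2.9 cannot be improved under our hypotheses. For the logistic activation and $s=0$, even an arbitrary choice of $N$ neurons gains at most a power of $\log N$ in the worst case [17].

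#### 2.4.1. Error Estimation at Fixed Width

The next result shows that the argument behind (1.1) cannot prove convergence at fixed width.

**Proposition 2.11.** *Let $n_i\le n$ and $0<\tau\le1/2$. For any training procedure, at most $C_n\log^d(1/\tau)$ steps satisfy $\eta_i>\tau\|e_{i-1}\|$.*

*Proof.* Such a step has $\Delta_i>\tau$ by (2.4). Apply Proposition 2.3 with $t=\log(2\Gamma_n/\tau^2)$, and then Proposition 2.7 with $\delta=\tau^2/2$. ∎

In (1.1), the number $2\tau_i/(1-\tau_i)$ bounds the distance between the unit vectors $\varphi_i$ and $e_{i-1}/\|e_{i-1}\|$. A factor smaller than one therefore forces $\eta_i>\frac12\|e_{i-1}\|$. At fixed width this occurs only finitely often, so the product in (1.1) becomes constant, while the error continues to decrease as in Theorem 2.8.

Proposition 2.11 also shows that $\eta_i$ is not a reliable estimator at fixed width. A difference of iterates can be used instead. On the event (2.8), Galerkin orthogonality gives, for $i<j$,

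$$\|u_j-u_i\|^2\le\|u-u_i\|^2\le\|u_j-u_i\|^2+\mathcal E_m(u)^2.$$

### 2.5. Selection of Network Widths

Which widths make $\eta_j$ reliable? The new network must approximate $u-u_{j-1}$. Copying $u_{j-1}$ neuron by neuron leaves a fixed fraction of the width free only if the geometric ratio exceeds two, which excludes the doubling used in [1]. In fact any ratio suffices, because $u_{j-1}$ can be reproduced by the fresh random neurons.

**Theorem 2.12.** *Assume (T2), $\Theta_0=\Theta$, and $n_i\ge\mu n_{i-1}$ with $\mu>1$. There are constants $c_1,c_2,C_1,C_2>0$, depending also on $\mu$, such that the following holds with $A_i=\exp\omega(c_1n_i^{1/d})$. Let $0<\mathtt{tol}\le\|u\|$, and let*

$$n_j^{1/d}\ge C_1\,j\log(2\|u\|/\mathtt{tol}),\qquad m=\lfloor c_2n_j^{1/d}\rfloor.\tag{2.10}$$

*Outside an event of probability at most $e^{-c_2n_j}$, if $\eta_i>\mathtt{tol}$ for all $i<j$, then*

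$$\eta_j^2\le\|u-u_{j-1}\|^2\le\eta_j^2+\mathcal E_m(u)^2,\qquad\|u-u_j\|\le\mathcal E_m(u).\tag{2.11}$$

*If also $\eta_j>\mathtt{tol}$, then $\|u-u_j\|\ge E_{C_2m}(u)-e^{-m}\|u\|$. For exact maximizers there is no exceptional event.*

*Proof.* Normalize $\|u\|=1$ and write $\tau=\mathtt{tol}$. Define $\kappa$ by $1-4\kappa=\mu^{-1/d}$, and put

$$c_1=C_\kappa^{-1/d},\qquad c_2=\min\{\kappa c_1/K_2,\ q(\kappa)/2\},\qquad t=c_1n_j^{1/d},\qquad Z=\omega(t)=\log A_j.$$

By (2.2), we have $m\le K_2\omega(m)\le\kappa Z$, and $A_{j-1}\le e^{(1-4\kappa)Z}$ if $j>1$. If $C_1$ is large, (2.10) gives $t\ge1$, $m\ge m_0$ and $(2/\tau)^j\le e^{\kappa Z}$.

The exceptional event is the failure of Proposition 2.5(b) for the draws of step $j$. Exact maximizers satisfy (T2) for every set of draws, so for them we may choose a successful set.

*Step 1: coefficients of the iterates.* Suppose that $k\le j$ and $\eta_1,\dots,\eta_k>\tau$. By (2.4), $\Delta_i>\tau$ for $i\le k$. The Gram matrix of $\varphi_1,\dots,\varphi_k$ thus has determinant at least $\tau^{2k}$ and trace at most $k$. The product of its $k-1$ largest eigenvalues is at most $e$, so its smallest eigenvalue is at least $\tau^{2k}/e$.

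Since $\|u_k\|\le1$, the coordinates of $u_k$ in this basis have absolute sum at most $\sqrt{ek}\,\tau^{-k}\le(2/\tau)^k$. Hence $u_k$ is a network whose coefficients have absolute sum at most $e^{\kappa Z}A_k$.

*Step 2: approximation of the error.* Let $p$ be the projection of $u$ onto $\Pi_m$, and put $f=p-u_{j-1}$. For $\|\ell\|_*\le1$, Step 1 and Proposition 2.4 give

$$|\ell(f)|\le2e^{(1-3\kappa)Z}H(\ell)+\tfrac14e^{-m}.$$

Insert (2.6) and use $2e^{-3\kappa Z}\le2e^{-3m}\le\frac14e^{-m}$. With $A'=2e^{(1-2\kappa)Z}$, we obtain

$$|\ell(f)|\le A'\max_k|\ell(g_{\theta_{j,k}})|+\tfrac12e^{-m}.\tag{2.12}$$

Let $h$ be the point nearest to $f$ in the compact convex set $\{\sum_kc_kg_{\theta_{j,k}}:\sum_k|c_k|\le A'\}$. If $f\ne h$, the functional $\ell=a(f-h,\cdot)/\|f-h\|$ attains its maximum over this set at $h$. That maximum is the first term on the right of (2.12). Thus $\|f-h\|\le\frac12e^{-m}$, and

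$$\|e_{j-1}-h\|\le\mathcal E_m(u)-\tfrac12e^{-m}.$$

*Step 3: proof of (2.11).* We have $0\le\eta_j\le\|e_{j-1}\|$ by (T2) and the Cauchy–Schwarz inequality. The upper bound on $\|e_{j-1}\|$ is trivial unless $\|e_{j-1}\|>\mathcal E_m(u)$.

In that case $\|h\|\ge\frac12e^{-m}$ and $a(e_{j-1},h)>0$. The coefficients of $h/\|h\|$ have absolute sum at most $2e^mA'\le4e^{-m}A_j\le A_j$. Condition (T2) therefore applies to $h/\|h\|$, and

$$\|e_{j-1}\|^2-\eta_j^2\le\|e_{j-1}\|^2-\frac{a(e_{j-1},h)^2}{\|h\|^2}\le\|e_{j-1}-h\|^2\le\mathcal E_m(u)^2.$$

The remaining bound follows from $\|e_j\|^2\le\|e_{j-1}-\eta_j\varphi_j\|^2\le\|e_{j-1}\|^2-\eta_j^2$.

*Step 4: the lower bound.* If $\eta_j>\tau$, Step 1 and Proposition 2.2 give $E_{3K_1t}(u_j)\le e^{2Z-3Z}\le e^{-m}$. Since $3K_1t\le C_2m$ for a suitable $C_2$, the triangle inequality completes the proof. ∎

Step 4 is an instance of the polynomial barrier for analytic networks with bounded coefficients noted in [2].

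Since $j=O(1+\log n_j)$, condition (2.10) holds as soon as $n_j\ge C\log^{d+1}(2\|u\|/\mathtt{tol})$. The total number of neurons $N$ is comparable with $n_j$. The iterates covered by the theorem therefore satisfy $\|u-u_j\|\le C_rN^{-(r-s)/d}\|u\|_{H^r}$. Moreover, (2.11) implies

$$\Big\|\varphi_j-\frac{e_{j-1}}{\|e_{j-1}\|}\Big\|\le\frac{\sqrt2\,\mathcal E_m(u)}{\|e_{j-1}\|},$$

which quantifies the width thresholds left unspecified in (1.1).

### 2.6. Selection of the Activation Scale

Many computations in [1] use activations $\tanh(\beta_it)$ with increasing $\beta_i$, which amounts to letting the weights grow. For approximate maximizers, moderate growth preserves every Sobolev order. The proof uses the standard representation of plane waves by deconvolution in the bias, as in [12].

**Proposition 2.13.** *Let $\sigma=\tanh$ and $R_i=R_1i^\beta$, where $R_1\ge1$ and $0\le\beta<1/d$. Put $\mathcal G_i=\{g_{(W,b)}:|W|\le R_i,\ b\in\mathbb R\}$. Suppose that $\varphi_i\in B$ is a combination of elements of $\mathcal G_i$ whose coefficients have absolute sum at most $Ai^A$, and that*

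$$\eta_i\ge\gamma\sup_{g\in\mathcal G_i}|\langle r(u_{i-1}),g\rangle|.$$

*Then $\|u-u_j\|\le Cj^{-(r-s)/d}\|u\|_{H^r}$ for every $r>s$, where $C$ depends also on $r,R_1,\beta,A,\gamma$.*

*Proof.* It suffices to treat large $j$. Put $\nu=j^{1/d-\beta}$ and $\varrho=\sup_\Omega|x|$.

For $|W|\le R_j$, the function $y\mapsto\tanh(|W|y+b)$ is bounded by one in the strip $|\operatorname{Im}y|\le\pi/(4R_j)$. Its Chebyshev coefficient of index $l$ on $[-\varrho,\varrho]$ is thus at most $2e^{-cl/R_j}$. Derivatives of Chebyshev polynomials grow polynomially in $l$, so $E_M(g)\le Cj^Ce^{-cM/R_j}$ for $g\in\mathcal G_j$.

Choose $M\asymp j^{1/d}$ with $2\dim\Pi_M\le j/2$. Proposition 2.7 and (2.4) give an $i\in(j/2,j]$ with

$$\sup_{g\in\mathcal G_i}|\ell_i(g)|\le\Delta_i/\gamma\le Cj^Ce^{-c'\nu}.\tag{2.13}$$

Put $t=c'\nu/\pi\ge1$ and $\psi(z)=\tanh(z+\frac{\pi}{2t})-\tanh(z-\frac\pi{2t})$. The Fourier transform of $\operatorname{sech}^2$ at $t$ is $\pi t/\sinh(\pi t/2)$, whence

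$$e^{\mathrm it\,x\cdot W}=\frac{\sinh(\pi t/2)}{2\pi}\int_{\mathbb R}\psi(x\cdot W+b)\,e^{-\mathrm itb}\,db.$$

Apply $\ell_i$ to this identity with $|W|\le R_i$. For $|b|\le\varrho R_i+j$, use (2.13). The rest of the integral is at most $Cj^Ce^{-2j}$, since $\psi$ and its derivatives are $O(e^{-2|z|})$. Taking $c'\le2$, as we may, we find

$$|\ell_i(e^{\mathrm i\xi\cdot x})|\le Cj^Ce^{-c'\nu/2}\qquad\text{for }|\xi|\le\Xi:=tR_i\asymp j^{1/d}.$$

Extend $u$ to $H^r(\mathbb R^d)$ and split its Fourier integral at $|\xi|=\Xi$. This gives

$$\|e_j\|\le\ell_i(u)\le C\big(j^Ce^{-c'\nu/2}+\Xi^{s-r}\big)\|u\|_{H^r}.$$

The first term decays faster than any power of $j$. ∎

## 3. Applications

We record what Corollary 2.9 gives for the model problems of [1], with a fixed activation and any fixed width. The bounds hold almost surely for all large $j$, and $\delta>0$ is arbitrary. No computations are reported.

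### 3.1. Function Fitting

Here $s=0$. A target in $H^r(\Omega)$ is approximated with order $j^{-r/d}$. The trigonometric sum on $(0,1)$ considered in [1] is analytic, so its error is $O(e^{-cj})$. Convergence is thus geometric even with one neuron per step.

### 3.2. Second Order Problems

For $a(v,w)=(\nabla v,\nabla w)_\Omega+\varepsilon^{-1}(v,w)_{\partial\Omega}$ with fixed $\varepsilon>0$, condition (2.3) holds with $s=1$. The string and membrane problems have analytic solutions, and the errors are $O(e^{-cj})$ and $O(e^{-c\sqrt j})$ respectively.

With a line source the solution lies in $H^r$ for $r<3/2$, which gives $O(j^{-1/4+\delta})$. On the L-shaped domain it lies in $H^r$ for $r<5/3$, which gives $O(j^{-1/3+\delta})$.

### 3.3. Fourth Order Problems

Now $s=2$. The beam with an analytic load has error $O(e^{-cj})$. An applied couple produces the singular term $(x-\frac12)|x-\frac12|$, which lies in $H^r(0,1)$ for $r<5/2$. A point load on the circular plate produces $|x|^2\log|x|$, which lies in $H^r$ for $r<3$. Both errors are $O(j^{-1/2+\delta})$. For the plate, the lower bound in (2.3) follows from $\|v\|_{L^2(\Omega)}\le C(\|\Delta v\|_{L^2(\Omega)}+\|v\|_{L^2(\partial\Omega)})$.

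### 3.4. Nonsymmetric and Nonlinear Problems

The symmetry and linearity assumed in [1] are not needed for the main theorem. Let $\|\cdot\|$ be the $H^s$ norm, and let $\mathcal Au=L$, where

$$\langle\mathcal Av-\mathcal Aw,v-w\rangle\ge\alpha\|v-w\|^2,\qquad\|\mathcal Av-\mathcal Aw\|_*\le M\|v-w\|.$$

This includes coercive convection-diffusion equations. Run Algorithm 1 with $r(w)=L-\mathcal Aw$, so that $r(u_i)$ vanishes on $S_i$.

**Corollary 3.1.** *Theorem 2.8 holds in this setting, with the right side of (2.8) multiplied by $(M/\alpha)^2$.*

*Proof.* The proof of Theorem 2.8 finds an $i\le j$ with $\ell_i(u)\le\mathcal E_m(u)$. It uses only (T1), the bound $\|\ell_i\|_*\le1$, and the facts that $\ell_i$ vanishes on $S_{i-1}$ and is determined by the earlier steps. Monotonicity gives $\ell_i(u)=\ell_i(e_{i-1})\ge(\alpha/M)\|e_{i-1}\|$. Céa's lemma gives $\|e_j\|\le(M/\alpha)\|e_{i-1}\|$. ∎

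## 4. Conclusions

For analytic activations satisfying (2.1), the Galerkin neural network method at any fixed width matches a spectral Galerkin method with a proportional number of unknowns, up to an exponentially small term. This holds for every solution, and for any bounded training procedure that does no worse than its random starting point. Geometrically growing widths give the same order per neuron and also make the error indicator reliable up to $\mathcal E_m(u)$.

The analysis assumes exact integration and arithmetic. This matters at fixed width, where Propositions 2.3 and 2.7 force the smallest eigenvalue of the Galerkin matrix below $Ce^{-cj^{1/d}}$. The constants depend on the dimension. For widths that are unbounded but grow less than geometrically, we have proved a rate only in the number of steps. Weights growing like $i^{1/d}$ or faster, as in several experiments of [1], are not covered.

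## References

1. M. Ainsworth and J. Dong, *Galerkin neural networks: a framework for approximating variational equations with error control*, SIAM J. Sci. Comput., 43 (2021); arXiv:2105.14094.
2. J.-G. Attali, *Analytic regularity and approximation limits of coefficient-constrained shallow networks*, arXiv:2601.04914 (2026).
3. M. S. Baouendi and C. Goulaouic, *Approximation of analytic functions on compact sets and Bernstein's inequality*, Trans. Amer. Math. Soc., 189 (1974).
4. A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, *Approximation and learning by greedy algorithms*, Ann. Statist., 36 (2008).
5. Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR Izv., 7 (1973).
6. G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control, 51 (2006).
7. A. Cohen, W. Dahmen, R. DeVore, and J. Nichols, *Reduced basis greedy selection using random training sets*, ESAIM Math. Model. Numer. Anal., 54 (2020).
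8. R. DeVore, G. Petrova, and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).
9. R. A. DeVore and V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math., 5 (1996).
10. D. E. Edmunds and H. Triebel, *Function Spaces, Entropy Numbers, Differential Operators*, Cambridge University Press, 1996.
11. J.-P. Françoise and Y. Yomdin, *Bernstein inequalities and applications to analytic geometry and differential equations*, J. Funct. Anal., 146 (1997).
12. Z. Fu and Y. Wang, *Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks*, arXiv:2608.19797 (2026).
13. R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.
14. J. Li, T. Mao, and J. Xu, *Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations*, arXiv:2608.18520 (2026).
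15. Y. Li and J. W. Siegel, *Entropy-based convergence rates of greedy algorithms*, Math. Models Methods Appl. Sci., 34 (2024).
16. Y. Li and G. Zhang, *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, arXiv:2612.28766 (2026).
17. V. E. Maiorov and R. Meir, *On the near optimality of the stochastic approximation of smooth functions by neural networks*, Adv. Comput. Math., 13 (2000).
18. H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput., 8 (1996).
19. J. W. Siegel, Q. Hong, X. Jin, W. Hao, and J. Xu, *Greedy training algorithms for neural networks and applications to PDEs*, J. Comput. Phys., 484 (2023).
20. J. W. Siegel and J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, IEEE Trans. Inform. Theory, 68 (2022).
21. J. Xu and X. Xu, *Randomized greedy algorithms for neural network optimization*, arXiv:2407.17763 (2024).
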